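\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\sectionheadline}[1]{\paragraph{\textbf{#1.}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\HEU}{\mathrm{HEU}}
\newcommand{\one}{\mathbf{1}}

\title{Optimality of the Parametric Heuristic for Path-based Robust Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Routing a flow so that as much as possible survives the failure of $k$ arcs is NP-hard already for $k=2$.
Yet a heuristic based on parametric maximum flows is often optimal in experiments, and Mies, Peis and Wierz asked for a characterization of the networks in which this happens.
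We give one for every directed graph and almost all capacities.
For fixed $k$, it yields a polynomial-time algorithm which either proves the heuristic optimal or returns a strictly better flow.
Apart from one configuration of minimum cuts, the characterization is an explicit arithmetic condition which can be tested in polynomial time for arbitrary $k$.

Both restrictions are necessary unless $\mathrm{P}=\mathrm{NP}$.
In the exceptional configuration, the question is NP-complete if $k$ is part of the input.
For unrestricted capacities, it is coNP-complete for every fixed $k\ge 7$.
We also describe, by a forbidden structure, the graphs on which the heuristic is optimal for all data.
\end{abstract}

\section{Introduction}

A flow which is committed to fixed routes loses everything it sends through a failing arc.
The $k$-robust flow problem asks for routes which maximize the amount that still arrives after the worst $k$ failures.
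Its linear program has a variable for every path and a constraint for every failure scenario, and both separation problems are NP-hard.

\citet{bns} proposed a cheap substitute.
It charges each of the $k$ failures with the largest load of an arc, which leaves a parametric maximum flow problem.
In the worst case, this heuristic loses a factor linear in $k$.
\citet{mpw} computed optimal robust flows by simultaneous row and column generation and found that, on most of their networks, it loses nothing.
This was often so although the known sufficient condition for optimality failed.
They posed the open question of characterizing the networks for which the heuristic is optimal.
We call such instances \emph{exact}.

One might expect that recognizing exact instances is as hard as computing the optimal value.
We show that, for fixed $k$, this is true only on a set of capacities of measure zero.

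\sectionheadline{Related work}

For $k=1$ the heuristic is always optimal (\citealp{aneja}).
\citet{du} proved that dual separation is NP-hard for $k=2$.
The robust flow problem itself was shown to be NP-hard by \citet{disser} for unbounded $k$, and by \citet{mat25} for every fixed $k\ge2$.
\citet{bno} determined the approximation ratio $1+\lfloor k/2\rfloor\lceil k/2\rceil/(k+1)$ of the heuristic.
They and \citet{baffier} gave sufficient conditions for exactness.
The criterion of Baffier et al.\ implies that the heuristic value equals the network interdiction value.
We are not aware of an earlier condition which is also necessary.

Several of our tools are known.
Pairs of minimum cuts on either side of the budget appear in the work of \citet{burch} and \citet{bno}.
The order structure of minimum cuts is due to \citet{pq}.
Our genericity proof is an isolation argument in the manner of \citet{ks}.
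\citet{dahan} and \citet{mat22} turn marginal probabilities into a random arc set which meets every path with a required probability.
Their sets may have any size.
Exactness asks for such a decomposition into sets of exactly $k$ arcs, and this constraint is the source of the difficulty.

\sectionheadline{Our contribution}

We define \emph{regular} instances by a condition on the minimum cuts which arise in the heuristic.
The condition can be checked in polynomial time, and on every graph it holds for almost all capacities (Theorem~\ref{thm:generic}).
In a regular instance we construct $O(|E|^2)$ paths with the following property.
If any flow beats the heuristic, then it can be beaten by accounting for these paths exactly and charging all other flow arc by arc (Theorem~\ref{thm:main}).
No pricing problem has to be solved.

A nontrivial regular instance has one or two distinguished node sets, called pivots.
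With one pivot, exactness depends only on the component sizes of a bipartite graph, and we state the condition explicitly (Theorem~\ref{thm:one}).
Together with two reductions (Theorems~\ref{thm:np} and~\ref{thm:conp}), this gives the classification in Table~\ref{tab}.
In particular, unless $\mathrm{NP}=\mathrm{coNP}$, neither exactness nor its failure has efficiently verifiable certificates on all instances.
Finally, Theorem~\ref{thm:fork} determines the graphs on which every instance is exact.

\begin{table}[tb]
\centering
\begin{tabular}{lcc}
\toprule
Instances & $k$ fixed & $k$ part of the input\\ \midrule
regular with one pivot & polynomial & polynomial\\
regular (almost all capacities) & polynomial & NP-complete\\
all & coNP-complete for $k\ge7$ & NP-hard and coNP-hard\\ \bottomrule
\end{tabular}
\caption{Complexity of deciding whether the heuristic is optimal.}
\label{tab}
\end{table}

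\sectionheadline{Outline}

Section~\ref{sec:model} introduces the model and regular instances.
Section~\ref{sec:criteria} contains the characterization.
Section~\ref{sec:graphs} treats graphs without given capacities, and Section~\ref{sec:hard} proves the hardness results.

\section{Robust flow model}
\label{sec:model}

\sectionheadline{Robust maximum flow problem}

An instance consists of a directed graph $G=(V,E)$ with $m$ arcs, nodes $s\ne t$, capacities $u_e>0$, a set $F\subseteq E$ of \emph{vulnerable} arcs, and an integer $k\ge1$.
The other arcs are \emph{safe}, as in the experiments of \citet{mpw}.
Parallel arcs are allowed, and capacities are rational in algorithmic statements.
A \emph{scenario} is a set $\eta\subseteq F$ with $|\eta|\le k$.
A flow assigns values $x_P\ge0$ to the $s$-$t$-paths such that $x_e=\sum_{P\ni e}x_P\le u_e$ for all $e$.
Its value is $|x|=\sum_P x_P$.
The optimal robust value is
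\[
\OPT=\max_x\ \min_\eta\sum_{P:\,P\cap\eta=\emptyset}x_P .
\]
By LP duality, $\OPT$ is the minimum of $u^Ty$ over all pairs of a vector $y\in\mathbb{R}^E_{\ge0}$ and a \emph{random} scenario $\eta$ such that every $s$-$t$-path $P$ satisfies
\begin{equation}
\Pr[\eta\cap P=\emptyset]\le y(P). \tag{C}\label{C}
\end{equation}
Here $y(P)=\sum_{e\in P}y_e$.
If a path satisfies \eqref{C}, then so does every walk containing it.
On walks, sums are taken with multiplicity.
Statements about a random scenario are meant to hold with probability one.

\sectionheadline{The heuristic}

Let $g(\theta)$ be the maximum flow value when the capacity of each $e\in F$ is lowered to $\min\{u_e,\theta\}$.
The heuristic computes
\[
\HEU=\max_x\Big(|x|-k\max_{e\in F}x_e\Big)=\max_{\theta\ge0}\big(g(\theta)-k\theta\big).
\]
Clearly $\HEU\le\OPT$, and the instance is \emph{exact} if equality holds.
By duality, both values are minima of finitely many linear functions of $u$, so they are continuous on $u\ge0$.

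A \emph{cut} is a node set $U$ with $s\in U$ and $t\notin U$, and $\delta^+(U)$ is the set of arcs leaving it.
A \emph{split cut} is a partition $(A,B)$ of some $\delta^+(U)$ with $B\subseteq F$.
Its \emph{slope} is $|B|$.
By the max flow--min cut theorem, $g(\theta)$ is the minimum of $u(A)+\theta|B|$ over all split cuts.
Those attaining the minimum are \emph{active} at $\theta$.

At a maximizer $\theta>0$ of $g(\theta)-k\theta$, some active split cut has slope at least $k$.
In a maximum flow for $\theta$, the arcs of $B$ carry $\theta$ each, and no flow path uses two of them.
So every optimal solution of the heuristic has robust value exactly $\HEU$, as observed by \citet{bns}.
Exactness therefore means that the heuristic returns an optimal robust flow.

We call an instance \emph{trivial} if $0$ is a maximizer or the maximizer is not unique.
In the first case, a split cut of slope at most $k$ is active at $0$.
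In the second case, one of slope $k$ is active at a maximizer.
Either way $u(A)=\HEU$, and the scenario $B$ shows that the instance is exact.

\sectionheadline{Minimum cuts}

In a nontrivial instance, $\theta>0$ will always denote the unique maximizer.
There are active split cuts with slope less than $k$ and with slope greater than $k$.
An arc $e$ is \emph{heavy} if $e\in F$ and $u_e>\theta$, and \emph{light} otherwise.
Put $c_e=\theta$ for heavy arcs and $c_e=u_e$ for light arcs.
Minimum cuts and maximum flows refer to $c$.
For a minimum cut $U$, let $A(U)$ be the set of light arcs and $b(U)$ the number of heavy arcs in $\delta^+(U)$.
Then
\begin{equation}
g(\theta)=u(A(U))+\theta\, b(U). \label{eq:cut}
\end{equation}

A \emph{block} is a maximal set of nodes no two of which are separated by a minimum cut.
The blocks of $s$ and $t$ are \emph{terminal}.
Write $Z\le Z'$ if every minimum cut containing the block $Z'$ contains the block $Z$.
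\citet{pq} showed that the minimum cuts are exactly the unions of down-closed families of blocks which contain $s$ but not $t$.
The blocks and their order can be computed in polynomial time from a residual graph.

An arc is \emph{critical} if it leaves some minimum cut, and \emph{backward} if it enters one.
Every other arc lies inside a block.
A maximum flow saturates all critical arcs and vanishes on all backward arcs, so no arc is both.
Hence a critical arc leads from a block to a strictly larger one.
A walk is \emph{forward} if it has no backward arc.
Such a walk uses each critical arc at most once.

\sectionheadline{Regular instances}

\begin{definition}
A nontrivial instance is \emph{tie-free} if no critical arc $e\in F$ has $u_e=\theta$.
A \emph{pivot} is a non-terminal block which is incident with a light critical arc.
An instance is \emph{regular} if it is trivial, or if it is tie-free and one of the following holds.
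\begin{enumerate}
\item There is exactly one pivot $X$.
\item There are exactly two pivots $X<Y$, and every light critical arc incident with either of them leads from $X$ to $Y$.
\end{enumerate}
\end{definition}

Regularity can be checked in polynomial time.
A regular instance may have exponentially many minimum cuts.
This cannot be avoided by perturbing $u$, since all heavy arcs have the same capacity in $c$.

\begin{theorem}\label{thm:generic}
Fix $G,s,t,F$ and $k$.
Let the capacities be independent positive random variables, none of which takes any single value with probability greater than $\varepsilon$.
Then the instance is regular with probability at least $1-m^3\varepsilon$.
In particular, it is regular for almost all $u$.
\end{theorem}

\begin{proof}
We first show that a nontrivial instance is regular if only two different sets $A$ occur in its active split cuts.
Since $\theta>0$, the set $A$ determines the slope.
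So there are just two active slopes.
They lie strictly on either side of $k$ and thus differ by at least $2$.
A critical arc $e\in F$ with $u_e=\theta$ would give two active slopes differing by $1$.
Hence the instance is tie-free, and $A(U)$ takes exactly two values on minimum cuts.
In particular, there is a pivot.

Start with the block of $s$ and add the non-terminal blocks one at a time, in a linear extension of their order.
When a block is added, $A(U)$ loses the light critical arcs entering it and gains those leaving it.
So $A(U)$ changes exactly at the pivots, and a lost arc never returns.
If there are at least two pivots, the first three values of $A(U)$ are $A,A',A$.
At the first pivot, nothing is lost and $A'\setminus A$ is gained.
At the second, this set is lost and nothing is gained.
A third pivot would bring the set back, which is impossible.
Thus the instance is regular.

An irregular instance therefore has active split cuts $(A_i,B_i)$, $i=1,2,3$, with distinct sets $A_i$ and $|B_1|<k<|B_2|$.
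Let $\mathcal Y$ be the set of all vectors $\alpha\one_A+(1-\alpha)\one_{A'}$, where $(A,B)$ and $(A',B')$ are split cuts, $\alpha\in[0,1]$ is a fraction with denominator at most $m$, and $\alpha|B|+(1-\alpha)|B'|=k$.
This set does not depend on $u$.
Each $y\in\mathcal Y$ has $u^Ty\ge g(\theta)-k\theta$, with equality if both split cuts are active.
Combine the first split cut with the second, and the third, with positive weight, with a suitable one of these two.
The two resulting vectors differ, because three distinct $0/1$-vectors are never collinear.
So $\min_{y\in\mathcal Y}u^Ty$ has two minimizers, which differ in some coordinate $e$.

With the other capacities fixed, this minimum is a concave piecewise linear function of $u_e$.
Its slopes are fractions in $[0,1]$ with denominator at most $m$, so it has at most $m^2$ breakpoints, and $u_e$ must be one of them.
A union bound over $e$ completes the proof.
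\end{proof}

\section{Optimality criteria}
\label{sec:criteria}

\sectionheadline{Certificates}

Consider a pair $(y,\eta)$ with $y\ge0$ and $u^Ty=\HEU$, and write $z_e=\Pr[e\in\eta]$.
The pair is a \emph{certificate} if \eqref{C} holds for all paths.
An instance is exact if and only if it has a certificate.
The pair is a \emph{weak certificate} if $y(P)+z(P)\ge1$ for all paths $P$.
By the union bound, every certificate is a weak certificate.

A \emph{potential} is a function $\pi:V\to[0,1]$ such that $\{v:\pi(v)\le\tau\}$ is a minimum cut for every $\tau\in[0,1)$.
It has $\pi(s)=0$ and $\pi(t)=1$, is constant on blocks, and does not decrease along forward walks.
For $e=(v,w)$ put $\Delta_e=\max\{0,\pi(w)-\pi(v)\}$.
Only critical arcs can have $\Delta_e>0$.

\begin{lemma}\label{lem:slack}
Let the instance be tie-free.
\begin{enumerate}
\item[(a)] A pair $(y,\eta)$ is a weak certificate if and only if $|\eta|=k$ and there is a potential with $(y_e,z_e)=(0,\Delta_e)$ for heavy arcs and $(y_e,z_e)=(\Delta_e,0)$ for light arcs.
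\item[(b)] If a weak certificate satisfies \eqref{C} for a forward $s$-$t$-walk $W$, then $|\eta\cap W|\le1$.
Equality holds if $W$ has no light critical arc.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a weak certificate, let $\pi(v)$ be the minimum of $1$ and the distance from $s$ to $v$ under the lengths $y+z$.
Then $\pi(t)=1$ and $\Delta_e\le y_e+z_e$, so
\begin{align*}
g(\theta)=u^Ty+k\theta&\ge u^Ty+\theta z(E)\ge\sum_e c_e(y_e+z_e)\\
&\ge\sum_e c_e\Delta_e=\int_0^1c\big(\delta^+(\{\pi\le\tau\})\big)\,d\tau\ge g(\theta).
\end{align*}
All four inequalities are equalities.
The first gives $|\eta|=k$, the third gives $y+z=\Delta$, and the fourth shows that $\pi$ is a potential.
The second gives $y_e=0$ on heavy arcs and $z_e=0$ on vulnerable arcs with $u_e<\theta$.
Safe arcs have $z_e=0$, and vulnerable arcs with $u_e=\theta$ are not critical.
Conversely, the stated conditions give $y(P)+z(P)=\Delta(P)\ge1$ and $u^Ty+k\theta=\sum_ec_e\Delta_e=g(\theta)$.
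This proves (a).

A forward walk has $y(W)+z(W)=1$.
So \eqref{C} reads $\Pr[\eta\cap W\neq\emptyset]\ge z(W)=\mathbb{E}|\eta\cap W|$, which forces $|\eta\cap W|\le1$.
Without light critical arcs we have $z(W)=1$.
\end{proof}

\sectionheadline{Test paths}

Now let the instance be regular and nontrivial.
If there is only one pivot, put $Y=X$.
Let $U^-$ be the union of the blocks $Z$ with $Z\not\ge X$, let $M$ be the union of those with $X\le Z\le Y$, and let $U^+=U^-\cup M$.
Both $U^-$ and $U^+$ are minimum cuts, and all pivots lie in $M$.
A \emph{middle arc} is a heavy critical arc with both ends in $M$.
Every other heavy critical arc has its tail in $U^-$ or its head outside $U^+$.

Fix a maximum flow together with a decomposition into $s$-$t$-paths.
These \emph{flow paths} are forward.
Consider a block which is neither terminal nor a pivot.
Flow enters and leaves it only through heavy critical arcs, each carrying $\theta$.
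The matrix recording how much flow enters by $e$ and leaves by $f$ has all row and column sums equal to $\theta$.
By Birkhoff's theorem, its support contains a perfect matching.
In every such block, join matched arcs by a piece of a flow path.

This partitions the heavy critical arcs into \emph{strands}.
A strand is a forward path without light critical arcs.
It starts in the block of $s$ or in a pivot, and it ends in a pivot or in the block of $t$.
Within the terminal blocks, we extend the strands to $s$ and $t$ along flow paths.
We now fix the following paths.
\begin{itemize}
\item For $e\in\delta^+(U^-)$, let $L_e$ be a path which starts at $s$ and ends with $e$.
If $e$ is heavy, take the initial part of its strand.
If $e$ is light, its tail lies in the block of $s$, and we take the initial part of a flow path.
\item For $f\in\delta^+(U^+)$, define symmetrically a path $R_f$ which starts with $f$ and ends at $t$.
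\item For a middle arc $h$, let $T_h$ be a flow path through $h$.
Let $L_h$ be its part ending with $h$, and $R_h$ its part starting with $h$.
\end{itemize}
The path $T_h$ has no light critical arc.
Indeed, middle arcs exist only if $X\ne Y$.
In that case a light critical arc leads from $X$ to $Y$ or joins the terminal blocks, and a forward path through it has no other critical arc inside $M$.
Consequently, every weak certificate satisfies $y(L_e)=y_e$ and $y(R_e)=y_e$ whenever these paths are defined.

The \emph{test walks} are the following $s$-$t$-walks.
\begin{enumerate}
\item The paths $T_h$.
\item For each $e\in\delta^+(U^-)\cap\delta^+(U^+)$, the union of $L_e$ and $R_e$.
\item The walks $Q(e,f)$ composed of $L_e$, a connection, and $R_f$.
Here $e$ is a middle arc or leads from $U^-$ to $M$, and $f$ is a middle arc or leads from $M$ out of $U^+$.
The connection is a path inside $M$ from the head of $e$ to the tail of $f$.
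It avoids all middle arcs and, subject to this, has as few light critical arcs as possible.
Pairs without a connection are omitted.
\end{enumerate}
Choose an $s$-$t$-path inside each test walk, and let $\mathcal Q$ be the set of these \emph{test paths}.
It has at most $m^2+m$ elements and can be computed in polynomial time.

By Lemma~\ref{lem:slack}, the scenario $\eta$ of a weak certificate consists of heavy critical arcs.
Its \emph{projection} $\eta'$ is defined as follows.
An arc with tail in $U^-$ is replaced by the arc of its strand in $\delta^+(U^-)$.
An arc with head outside $U^+$ is replaced by the arc of its strand in $\delta^+(U^+)$.
If both rules apply, both leave the arc unchanged.
Middle arcs are kept.
Clearly $\eta'$ is a scenario.

\begin{lemma}\label{lem:project}
If a weak certificate $(y,\eta)$ satisfies \eqref{C} for all test paths, then $(y,\eta')$ is a certificate.
\end{lemma}

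\begin{proof}
Let $P$ be any $s$-$t$-path.
Let $e$ be its last arc leaving $U^-$, and let $f$ be the first arc from $e$ onwards which leaves $U^+$.
If $\eta'$ misses $P$, then $\eta$ misses $L_e$, $R_f$ and all middle arcs of $P$.
If $e=f$, the test walk of the second kind therefore gives $\Pr[\eta'\cap P=\emptyset]\le y_e\le y(P)$.

Otherwise $P$ stays in $M$ between $e$ and $f$.
Let $h_1,\dots,h_r$ be the middle arcs on this part, in order, and put $h_0=e$ and $h_{r+1}=f$.
The walks $Q_i=Q(h_i,h_{i+1})$, $0\le i\le r$, exist because $P$ supplies candidates for their connections.
All light critical arcs inside $M$ have the same $y$-value $\pi(Y)-\pi(X)$, and $y$ vanishes on the other arcs inside $M$.
By the choice of the connections,
\[
\sum_{i=0}^r y(Q_i)\le y(P).
\]

Suppose that $\eta'$ misses $P$.
Let $i\le r$ be the largest index such that $\eta$ misses $L_{h_i}$.
It exists since $\eta$ misses $L_e$.
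We claim that $\eta$ misses $R_{h_{i+1}}$.
For $i=r$ this is known.
For $i<r$, the scenario $\eta$ meets $L_{h_{i+1}}$ in an arc other than $h_{i+1}$.
By Lemma~\ref{lem:slack}(b) it meets $T_{h_{i+1}}$ only once, and the claim follows.
A connection contains no heavy critical arc, so $\eta$ misses all of $Q_i$.
Hence
\[
\Pr[\eta'\cap P=\emptyset]\le\sum_{i=0}^r\Pr[\eta\cap Q_i=\emptyset]\le\sum_{i=0}^ry(Q_i)\le y(P).\qedhere
\]
\end{proof}

\sectionheadline{The characterization}

The following linear program combines an $s$-$t$-flow $\varphi$, given by its arc values, with a flow $x\ge0$ on the test paths.
Losses of $\varphi$ are charged arc by arc, and losses of $x$ are counted exactly.
\begin{align}
\max\quad&|\varphi|+\sum_{Q\in\mathcal Q}x_Q-\lambda \tag{T}\label{T}\\
\text{s.t.}\quad&\varphi_e+\sum_{Q\ni e}x_Q\le u_e&&\text{for all }e\in E,\nonumber\\
&\varphi(\eta)+\sum_{Q:\,Q\cap\eta\ne\emptyset}x_Q\le\lambda&&\text{for all scenarios }\eta.\nonumber
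\end{align}

\begin{theorem}\label{thm:main}
A nontrivial regular instance is exact if and only if the value of \eqref{T} equals $\HEU$.
For every fixed $k$, there is a polynomial-time algorithm which, given a regular instance, returns either a certificate or a flow of robust value greater than $\HEU$.
If $k$ is part of the input, exactness of regular instances is in NP.
\end{theorem}

\begin{proof}
Decomposing $\varphi$ into paths turns a solution of \eqref{T} into a flow whose robust value is at least the objective value.
The heuristic provides a solution with $x=0$.
So the value of \eqref{T} lies between $\HEU$ and $\OPT$, and it equals $\HEU$ if the instance is exact.

The dual of \eqref{T} minimizes $u^Ty$ over the pairs $(y,\eta)$ which satisfy $y(P)+z(P)\ge1$ for all paths and \eqref{C} for the test paths.
If its value is $\HEU$, then Lemma~\ref{lem:project} turns an optimal solution into a certificate.

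For fixed $k$, the program \eqref{T} has polynomial size.
For arbitrary $k$, its dual, written with node variables, has polynomially many constraints apart from nonnegativity.
It thus has an optimal solution of polynomial support and encoding length, whose feasibility can be checked in polynomial time.
Trivial instances have the certificate $(\one_A,B)$ found in Section~\ref{sec:model}.
\end{proof}

\sectionheadline{A single pivot}

With one pivot, the scenarios can be eliminated as well.
Here $M=X$, and $A(U)$ depends only on whether $U$ contains $X$.
By \eqref{eq:cut}, the same is true of $b(U)$.
Thus $k$ lies strictly between $b^-=b(U^-)$ and $b^+=b(U^+)$, and
\[
p=\frac{k-b^-}{b^+-b^-}\in(0,1).
\]
Let $I$ be the set of heavy arcs from $U^-$ to $X$, and $O$ the set of heavy arcs from $X$ out of $U^+$.
The \emph{link graph} is the bipartite graph on $I\cup O$ which joins $e\in I$ to $f\in O$ if a directed path inside $X$, possibly without arcs, leads from the head of $e$ to the tail of $f$.
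Let $I_j\cup O_j$, $j=1,\dots,n$, be its components, including isolated vertices.
Put $d_j=|O_j|-|I_j|$, so that $\sum_jd_j=b^+-b^-$.

\begin{theorem}\label{thm:one}
A regular instance with one pivot is exact if and only if there is a random set $J\subseteq\{1,\dots,n\}$ such that
\begin{equation}
\sum_{j\in J}d_j=k-b^-\qquad\text{and}\qquad\Pr[j\in J]=p\quad\text{for all }j. \tag{B}\label{B}
\end{equation}
This can be decided in polynomial time, with $k$ part of the input.
\end{theorem}

\begin{proof}
Suppose that $J$ satisfies \eqref{B}.
Let $\eta$ consist of the heavy arcs which leave both $U^-$ and $U^+$, the sets $O_j$ with $j\in J$, and the sets $I_j$ with $j\notin J$.
Then $|\eta|=b^-+\sum_{j\in J}d_j=k$.
Put
\[
y=(1-p)\one_{A(U^-)}+p\,\one_{A(U^+)} .
\]
By \eqref{eq:cut}, $u^Ty=g(\theta)-k\theta=\HEU$.
Given a path $P$, choose $e$ and $f$ as in the proof of Lemma~\ref{lem:project}.
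If both are light, then $y(P)\ge1$.
If both are heavy, they are equal or adjacent in the link graph, and $\eta$ always meets $P$.
If only $e$ is heavy, then $\Pr[e\notin\eta]=p\le y_f$.
If only $f$ is heavy, then $\Pr[f\notin\eta]=1-p\le y_e$.
So $(y,\eta)$ is a certificate.

Conversely, let the instance be exact.
There are no middle arcs, so Lemma~\ref{lem:project} gives a certificate with $\eta\subseteq\delta^+(U^-)\cup\delta^+(U^+)$.
Let $\pi$ be a potential for it.
For $e\in\delta^+(U^-)$, both $y$ and $z$ vanish on the arcs of $L_e$ before $e$, so the tail of $e$ has potential $0$.
Likewise, the head of each $f\in\delta^+(U^+)$ has potential $1$.
Therefore $z=\pi(X)$ on $I$, $z=1-\pi(X)$ on $O$, and $z=1$ on the heavy arcs which leave both cuts.

If $e$ and $f$ are adjacent in the link graph, then $Q(e,f)$ is forward and has no light critical arc.
By Lemma~\ref{lem:slack}(b), exactly one of $e$ and $f$ lies in $\eta$.
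Hence $\eta\cap(I_j\cup O_j)$ is either $I_j$ or $O_j$.
Let $J$ be the set of those $j$ for which it is $O_j$.
Then $\Pr[j\in J]=1-\pi(X)$ for every $j$, and $|\eta|=k$ gives $\sum_{j\in J}d_j=k-b^-$.
Taking expectations shows that $1-\pi(X)=p$.

To test \eqref{B}, form the acyclic graph on the pairs $(j,\sigma)$ of integers with $0\le j\le n$ and $|\sigma|\le m$.
From $(j-1,\sigma)$, a skipping arc leads to $(j,\sigma)$ and a taking arc to $(j,\sigma+d_j)$.
The admissible sets $J$ correspond to the paths from $(0,0)$ to $(n,k-b^-)$.
So \eqref{B} holds if and only if some unit flow between these nodes sends a total of $p$ over the taking arcs of each layer.
This is a linear program of polynomial size.
\end{proof}

For example, \eqref{B} fails if the link graph is connected.
For $d=(2,2)$ it holds exactly when $k-b^-=2$, and for $d=(2,3)$ it never holds.
It always holds if $|d_j|\le1$ for all $j$.
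Indeed, a vertex of $\{\xi\in[0,1]^n:d^T\xi=k-b^-\}$ has at most one fractional coordinate, and in this case it has none.
The polytope contains $(p,\dots,p)$, which is therefore a convex combination of admissible sets.

\sectionheadline{Series graphs}

Any nontrivial instance with a minimum cut $U$ such that $b(U)\in\{0,k\}$ is exact.
For $b(U)=k$, remove the heavy arcs of the cut.
For $b(U)=0$, take an active split cut $(A,B)$ with $\alpha=k/|B|<1$.
A uniformly random $k$-subset of $B$ and $y=(1-\alpha)\one_{A(U)}+\alpha\one_A$ form a certificate.

For a tie-free instance on a chain of groups of parallel arcs, the converse holds too.
Suppose that every minimum cut has a heavy arc.
Any choice of one heavy arc from each of them extends to a path without light critical arcs.
By Lemma~\ref{lem:slack}(b), the scenario of a certificate must then be the set of all heavy arcs of a single minimum cut.

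This explains two observations of \citet{mpw}.
Their network P1 has a minimum cut without heavy arcs, so it is exact despite its positive interdiction gap.
In their networks P3, a minimum cut has either one heavy arc or a whole group of unit arcs which are heavy.
The heuristic fails whenever $k$ lies strictly between the two counts.

\section{Graphs on which the heuristic is always optimal}
\label{sec:graphs}

We now fix only $G$, $s$ and $t$, and let $F$, $u$ and $k$ vary.

\begin{definition}
A \emph{fork} consists of a partition $V=V_1\cup V_2\cup V_3$ and $s$-$t$-paths $P_i,P_i'$, $i=1,2,3$, each of which passes through $V_1$, $V_2$ and $V_3$ in this order without returning.
We require that
\begin{itemize}
\item $P_i$ and $P_i'$ leave $V_2$ by the same arc $f_i$, and $f_1,f_2,f_3$ are distinct;
\item $P_1,P_2,P_3$ enter $V_2$ by the same arc $e$, which no $P_i'$ uses.
\end{itemize}
The same structure in the reversed graph, with $s$ and $t$ exchanged, is also called a fork.
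\end{definition}

\begin{theorem}\label{thm:fork}
The following are equivalent.
\begin{enumerate}
\item[(i)] Every instance on $(G,s,t)$ is exact.
\item[(ii)] Every instance on $(G,s,t)$ with $k=2$ is exact.
\item[(iii)] There is no fork.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).
Given a fork, let $F=\{e,f_1,f_2,f_3\}$ and $k=2$.
Let the capacity of an arc be the number of the six paths which use it.
The cuts $V_1$ and $V_1\cup V_2$ give $g(\theta)\le\min\{\theta+3,3\theta\}$ for all $\theta$, so $\HEU\le3/2$.
If one unit is sent along each of the six paths, two units survive any scenario, so $\OPT\ge2$.
By continuity, a gap remains when zero capacities are made slightly positive.
Thus (ii) implies (iii).

Now suppose that some instance is not exact.
By continuity and Theorem~\ref{thm:generic}, we may assume that it is regular.
Whether it has one pivot or two, $A(U)$ takes just two values, and these occur at the minimum cuts $U^-$ and $U^-\cup X$.
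So $k$ lies strictly between $b(U^-)$ and $b(U^-\cup X)$.
This is all that the sufficiency part of Theorem~\ref{thm:one} uses.
Hence \eqref{B} fails for the link graph of these two cuts, and some $|d_j|$ is at least $2$.
The rest of the argument is symmetric under reversal, so let $d_j\ge2$.

The component $j$ has at least $|I_j|+|O_j|-1\ge2|I_j|+1$ edges.
Therefore some $e\in I_j$ has three neighbours $f_1,f_2,f_3$.
Put $V_1=U^-$ and $V_2=X$.
Extending the links along flow paths gives $P_1,P_2,P_3$.

To find $P_i'$, let $T$ be the set of nodes of $X$ which reach the tail of $f_i$ inside $X$.
It suffices to show that a critical arc other than $e$ enters $T$.
Suppose not.
No arc leads from $X\setminus T$ to $T$, so the flow entering $T$ is $\theta$, and all of it leaves through $f_i$.
The other two arcs among $f_1,f_2,f_3$ carry flow, so their tails lie in $X\setminus T$.
Every arc leaving $U^-\cup(X\setminus T)$ is critical, and no arc entering this set carries flow.
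It is thus a minimum cut which splits the block $X$, a contradiction.
\end{proof}

The ratio $4/3$ in this proof is the worst possible for $k=2$ (\citealp{bno}).
So for two failures, each graph either makes the heuristic always optimal or lets it come arbitrarily close to its worst case.

\section{Hardness results}
\label{sec:hard}

We show that neither hypothesis of the algorithm in Theorem~\ref{thm:main} can be dropped.
A \emph{bundle} of size $q$ consists of $q$ parallel arcs of capacity $1$.
Flow through a bundle is spread evenly.

\sectionheadline{Two pivots and unbounded budget}

\begin{theorem}\label{thm:np}
Deciding exactness of regular instances is NP-complete, even if $F=E$ and all capacities lie in $\{1,3\}$.
\end{theorem}

\begin{proof}
Membership is part of Theorem~\ref{thm:main}.
Given a bipartite graph with $n$ nodes on each side and an integer $0<\kappa<n$, it is NP-complete to decide whether some independent set has $\kappa$ nodes on each side.
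This is problem GT24 of \citet{gj} for the bipartite complement.

\emph{A weighted graph.}
Put $N=n+1$, $r=4N^2$ and $\rho=\kappa N-(n-\kappa)$.
Give the old left nodes weight $1$ and the old right nodes weight $N$.
Add new nodes with the following weights:
\begin{align*}
\text{left: }&\quad r-\kappa-\kappa N,\quad r/2+\rho,\quad r,\quad r,\quad r;\\
\text{right: }&\quad r-(n-\kappa),\quad r-(n-\kappa)N,\quad r/2-\rho,\quad r,\quad r.
\end{align*}
Denote the first nodes of the two lists by $\sigma$ and $\sigma'$, and the weight of $v$ by $w_v$.
All new weights exceed $N^2$.
Call the nodes of weight $r$ \emph{full}, and join each of them to all nodes of the opposite side.
The resulting graph $K$ is connected.
The nodes which are not full weigh $3r/2$ on the left and $5r/2$ on the right, so each side weighs $9r/2$.

There are edge values $0<\psi<r$ which sum to $w_v$ at every node $v$.
To see this, give each old edge the value $1/N$.
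Let each node which is not full spread its remaining weight evenly over its edges to full nodes.
The full nodes of the two sides then retain the same positive total, which we spread evenly over the six edges between them.

\emph{The network.}
Its nodes are $s$, $t$, and two nodes $v,\hat v$ for each node $v$ of $K$.
For a left node $v$, add $w_v+1$ arcs $(s,v)$ and one arc $(v,t)$, all of capacity $3$.
Also add a bundle of size $w_v$ from $v$ to $\hat v$, and a bundle of size $r$ from $\hat v$ to each neighbour of $v$ in $K$.
For a right node $v$, add one arc $(s,v)$ and $w_v+1$ arcs $(v,t)$, all of capacity $3$.
Also add a bundle of size $r$ from each neighbour of $v$ to $\hat v$, and a bundle of size $w_v$ from $\hat v$ to $v$.
Let $\nu$ be the number of nodes of $K$, and put $k=\nu+r$.

Take $\theta=2$.
Send $2$ over each arc of capacity $3$.
For each edge $vv'$ of $K$ with $v$ on the left, send $\psi(vv')$ from $v$ to $v'$ through each of $\hat v$ and $\hat v'$.
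This is a flow, and it saturates all arcs except the bundles of size $r$, which are neither empty nor saturated.
These bundles form two connected graphs.
One has the node set $X$, consisting of the left nodes and the $\hat v$ with $v$ on the right.
The other has the set $Y$ of all remaining nodes except $s$ and $t$.
The minimum cuts are therefore $\{s\}$, $\{s\}\cup X$ and $\{s\}\cup X\cup Y$.
They have $\nu+9r/2$, $\nu$ and $\nu+9r/2$ heavy arcs.
So $\theta=2$ is the unique maximizer, and the instance is regular with pivots $X$ and $Y$.

\emph{From a certificate to an independent set.}
Apply Lemma~\ref{lem:slack}(b) to the paths $s,v,t$.
Among the heavy arcs at $v$, the scenario contains either exactly the $w_v+1$ parallel arcs or exactly the single arc.
In the first case we call $v$ \emph{selected}.
Since $|\eta|=k$, the selected nodes weigh $r$.
They are independent in $K$, since otherwise a forward path would be met twice.
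Each left node is selected with probability $\pi(X)$, and each right node with probability $1-\pi(Y)$.

If $\pi(X)=0$, then only right nodes are selected, and $\sigma'$ is selected with positive probability.
But its missing weight $n-\kappa<N$ can only be supplied by left nodes.
So $\pi(X)>0$, and $\sigma$ is sometimes selected.
The other selected nodes then weigh $\kappa+\kappa N<N^2$.
They are old nodes, and since $n<N$, exactly $\kappa$ of them lie on each side.

\emph{From an independent set to a certificate.}
The nodes of $K$ split into nine independent sets of weight $r$.
These are $\sigma$ with the given set, $\sigma'$ with the other old left nodes, the node of weight $r-(n-\kappa)N$ with the other old right nodes, the two nodes of weight $r/2\pm\rho$, and the five full nodes on their own.
Select one of the nine sets uniformly at random, and let $\eta$ be the corresponding scenario.
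With $\pi(X)=1/9$ and $\pi(Y)=8/9$, Lemma~\ref{lem:slack}(a) gives a weak certificate.
No path is met twice, so $\Pr[\eta\cap P=\emptyset]=1-z(P)\le y(P)$ for all $P$.
\end{proof}

The three minimum cuts and the heavy arcs of this network survive small changes of the capacities.
By Lemma~\ref{lem:slack}, so does the answer.
Thus the hardness cannot be removed by excluding a further null set.

\sectionheadline{Irregular instances and fixed budget}

Without regularity, exactness encodes the robust flow problem itself.
We first remove large numbers from the dual objective.

\begin{lemma}\label{lem:encode}
Given integers $\bar u_e\ge0$, $e\in\bar E$, and $\Lambda\ge0$, one can construct in polynomial time a system
\begin{equation}
\xi\in\mathbb{R}^{2n}_{\ge0},\qquad\sum_j\xi_j\le n,\qquad\sum_ja_{ij}\xi_j\ge2\quad\text{for all }i,\label{eq:system}
\end{equation}
with $a_{ij}\in\{0,1,2\}$, and indices $j(e)$, such that the following holds.
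Every solution has $\xi\le1$ and $\sum_j\xi_j=n$.
The vectors $(\xi_{j(e)})_{e\in\bar E}$ arising from solutions are exactly the $\bar y\in[0,1]^{\bar E}$ with $\bar u^T\bar y\le\Lambda$.
\end{lemma}

\begin{proof}
The variables come in $n$ pairs $\alpha,\alpha'$ with $2\alpha+2\alpha'\ge2$.
The bound on the total forces $\alpha'=1-\alpha$.
We can impose $\alpha=1$ by $2\alpha\ge2$, and $\alpha\le\beta$ by $2\alpha'+2\beta\ge2$.
We can impose $\gamma=(\alpha+\beta)/2$ by $2\gamma+\alpha'+\beta'\ge2$ and $2\gamma'+\alpha+\beta\ge2$.

Let $q$ be the least positive integer such that $|\bar E|$, $\Lambda$ and all $\bar u_e$ are less than $2^q$.
For $0\le i<q$, a tree of averages, padded with zeros, computes $\beta_i=2^{-q}\sum\xi_{j(e)}$.
The sum runs over the $e$ for which bit $i$ of $\bar u_e$ is one.
The recursion $\gamma_0=0$, $\gamma_{i+1}=(\gamma_i+\beta_i)/2$ ends with $\gamma_q=4^{-q}\sum_e\bar u_e\xi_{j(e)}$.
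These trees have polynomial size if all subtrees with only zero inputs are replaced by the constant $0$.
Compute $4^{-q}\Lambda$ from the constant $1$ in the same way, and compare the two results.
\end{proof}

\begin{theorem}\label{thm:conp}
Given an instance with budget $\bar k$ and optimal value $\overline{\OPT}$, a rational $\Lambda\ge0$ and an integer $k\ge2\bar k+3$, one can construct an instance with budget $k$ which is exact if and only if $\overline{\OPT}\le\Lambda$.
The time needed is polynomial in $k$ and the input size.
Consequently, deciding exactness is coNP-complete for every fixed $k\ge7$.
\end{theorem}

\begin{proof}
We mark the data of the given instance by bars.
We may assume that $\bar u$ and $\Lambda$ are integral and that no arc enters $\bar s$ or leaves $\bar t$.
By adding isolated arcs, we may also assume $|\bar F|\ge\bar k$.
Take the system \eqref{eq:system}, and put $\ell=k-\bar k-1$, so that $2\ell>k$.

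\emph{The network.}
There is one \emph{type} for each index $j$ of a variable and one for each $e\in\bar F$.
Each type $\iota$ has a node $o_\iota$.
The \emph{core} $C$ consists of the nodes of $\bar G$, a hub $v_0$, and the intermediate nodes introduced below.
A \emph{step} of type $\iota$ from a core node $v$ to a core node $v'$ consists of a new node $q\notin C$ and the arcs $(v,q)$, $(q,v')$ and $(q,o_\iota)$.
For a type $e\in\bar F$, the arc $(v,q)$ is vulnerable and is called the \emph{copy} of $e$.
All other arcs of steps are safe.
A \emph{route} is a series of steps through new core nodes.
The network has new terminals $s,t$ and the following parts.
\begin{itemize}
\item For each arc $e$ of $\bar G$, a route from its tail to its head.
It has $2n$ steps of type $j(e)$ and, if $e\in\bar F$, one step of type $e$.
\item For each inequality $i$, a route from $\bar s$ to $\bar t$ with $na_{ij}$ steps of type $j$ for every $j$.
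\item For each $j$, $2\bar k$ vulnerable arcs $(\bar t,o_j)$, called \emph{meters} of type $j$.
\item Vulnerable arcs $(s,\bar s)$ and $(s,\bar t)$, and $\ell$ vulnerable \emph{exits} to $t$ from each of $\bar s$ and $\bar t$.
\item Safe arcs $(s,v_0)$ and $(o_\iota,t)$, and safe arcs $(v_0,v)$ and $(v,t)$ for all $v\in C\setminus\{v_0\}$.
\end{itemize}

We define a flow and fit the capacities to it.
Send $2$ over all vulnerable arcs and over the arcs $(v,q)$ and $(q,o_\iota)$ of each step.
Send nothing over the arcs $(q,v')$.
On the arcs of the last item, choose positive integers of polynomial magnitude so that flow is conserved.
Vulnerable arcs get capacity $3$.
The arcs $(v_0,v)$, $(q,o_\iota)$ and $(q,v')$ get their flow value plus one.
All other arcs get their flow value.

For $\theta=2$ this flow is maximum.
Let $Z_\iota$ consist of $o_\iota$ and the nodes $q$ of the steps of type $\iota$.
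The sets $C$ and $Z_\iota$ are each connected by arcs which are neither empty nor saturated.
The minimum cuts are $\{s\}$ and the unions of $\{s\}\cup C$ with any family of sets $Z_\iota$.
The heavy arcs are the vulnerable ones, and the backward arcs are the arcs $(q,v')$.
Since $b(\{s\})=2<k<2\ell\le b(\{s\}\cup C)$, the instance is nontrivial with $\theta=2$.
It is also tie-free.

\emph{Exactness implies $\overline{\OPT}\le\Lambda$.}
Take a certificate with potential $\pi$, and put $p=1-\pi(C)$.
If $p=0$, only $(s,\bar s)$ and $(s,\bar t)$ can lie in $\eta$, contrary to $|\eta|=k$.
So we may define
\[
\xi_j=\frac{2n}{p}\big(\pi(Z_j)-\pi(C)\big)\ge0 .
\]
Passing a step of type $j$ costs $p\xi_j/(2n)$ under $y$.
The same number is the probability that a given meter of type $j$ lies in $\eta$.

By Lemma~\ref{lem:slack}(b), $\eta$ contains either $(s,\bar s)$ and no exit at $\bar s$, or all exits at $\bar s$ and not $(s,\bar s)$.
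Let $\mathcal A$ be the second event, and let $\mathcal B$ be the analogous event for $\bar t$.
Both have probability $p$, and they are disjoint because $2\ell>k$.
On either event, exactly $k-\ell-1=\bar k$ arcs of $\eta$ are copies or meters.
A meter lies on a forward path with $(s,\bar t)$, so it belongs to $\eta$ only on $\mathcal B$.
Counting meters gives $\sum_j2\bar k\cdot p\xi_j/(2n)\le\bar kp$, that is, $\sum_j\xi_j\le n$.

Let $R$ be a path from $\bar s$ to $\bar t$ along routes.
Extend it by $(s,\bar s)$ and an exit at $\bar t$.
The extended path is missed exactly when $\mathcal A$ occurs and $R$ is missed.
So \eqref{C} gives
\begin{equation}
\Pr[\eta\cap R=\emptyset\mid\mathcal A]\le y(R)/p. \label{eq:route}
\end{equation}
For the route of inequality $i$, this reads $1\le\frac12\sum_ja_{ij}\xi_j$.
Thus $\xi$ solves \eqref{eq:system}, and $\bar y_e=\xi_{j(e)}$ satisfies $\bar u^T\bar y\le\Lambda$.
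Conditionally on $\mathcal A$, let $\bar\eta$ be the set of arcs whose copies lie in $\eta$.
If $R$ follows a path $\bar P$ of $\bar G$, then \eqref{eq:route} reads $\Pr[\bar\eta\cap\bar P=\emptyset]\le\bar y(\bar P)$.
By duality, $\overline{\OPT}\le\Lambda$.

\emph{The converse.}
Let $(\bar y,\bar\eta)$ be dual feasible with $\bar u^T\bar y\le\Lambda$.
After truncating and padding, we have $\bar y\le1$ and $|\bar\eta|=\bar k$.
Extend $\bar y$ to a solution $\xi$ of \eqref{eq:system}.
Choose between two events $\mathcal A$ and $\mathcal B$ by a fair coin.
On $\mathcal A$, let $\eta$ consist of the exits at $\bar s$, the arc $(s,\bar t)$ and the copies of $\bar\eta$.
On $\mathcal B$, draw $j$ with probability $\xi_j/n$.
Let $\eta$ then consist of $(s,\bar s)$, the exits at $\bar t$ and $\bar k$ uniformly chosen meters of type $j$.
The marginals agree with the potential
\[
\pi(C)=\frac12,\qquad\pi(Z_j)=\frac12+\frac{\xi_j}{4n},\qquad\pi(Z_e)=\frac12+\frac12\Pr[e\in\bar\eta].
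\]
Lemma~\ref{lem:slack}(a) gives a weak certificate $(y,\eta)$.
By the two readings of \eqref{eq:route} above, that inequality holds with $p=1/2$ for all $R$.

It remains to check \eqref{C} for a path $P$.
Let $f$ be its last arc leaving $C$, and $P_f$ its part from $f$ onwards.
Then $y(P_f)+z_f=1/2$.
If $P$ starts with $(s,v_0)$, then $y(P)\ge1-z_f$, which suffices.
If $P$ starts with $(s,\bar s)$ and visits $\bar t$, it is missed only on $\mathcal A$, and \eqref{eq:route} gives \eqref{C}.

Two cases are left.
If $P$ starts with $(s,\bar s)$ and avoids $\bar t$, then $f$ is safe, a copy, or an exit at $\bar s$.
If $P$ starts with $(s,\bar t)$, then $f$ is safe, a meter, or an exit at $\bar t$, because no route leaves $\bar t$.
In both cases, $f$ and the first arc of $P$ never lie in $\eta$ together.
Hence $\Pr[\eta\cap P=\emptyset]\le1/2-z_f\le y(P)$, and the instance is exact.

\emph{Fixed budgets.}
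For a fixed budget, the robust flow LP has polynomially many constraints.
A basic optimal solution, and hence the optimal value, has polynomial encoding length.
Such a solution witnesses $\OPT>\HEU$, so exactness is in coNP.
\citet[Theorem~1]{mat25} proved that deciding $\overline{\OPT}\ge\Lambda_0$ for a given rational $\Lambda_0$ is NP-complete when $\bar k=2$.
We may assume $\Lambda_0>0$.
By the bound on the encoding length, $\overline{\OPT}<\Lambda_0$ is equivalent to $\overline{\OPT}\le\Lambda_0-\varepsilon$ for an efficiently computable $\varepsilon\in(0,\Lambda_0]$.
The reduction thus proves coNP-hardness for every $k\ge7$.
\end{proof}

Safe arcs are not essential here.
Their capacities are polynomially bounded integers, so each can be replaced by a bundle of vulnerable arcs.
The new arcs are light, and by Lemma~\ref{lem:slack}(a) they never occur in the scenario of a certificate.
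The proof is otherwise unchanged.

\section{Conclusion}

We characterized optimality of the heuristic of \citet{bns} for every graph and almost all capacities.
For a fixed number of failures, it can be decided in polynomial time, although computing the optimal value is NP-hard.
With a single pivot, it is an arithmetic property of the components of the link graph and can be tested for any budget.
We also determined the graphs on which the heuristic never fails.

Unless $\mathrm{P}=\mathrm{NP}$, the polynomial tests extend neither to two pivots with an unbounded budget nor to all capacities with a fixed budget $k\ge7$.
The complexity for irregular instances with $2\le k\le6$ remains open.

\end{document}
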